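# On the Optimal Discount Factor in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often improves when it is trained with a discount factor $\gamma$ below the evaluation discount $\gamma_e$. The usual explanation balances two upper bounds, and it favors a lower $\gamma$ only when their sum is nearly vacuous. We instead compute the return itself. For high-dimensional linear systems with Gaussian noise, we give an asymptotically exact formula for the return of fitted Q-iteration, for arbitrary non-expansive dynamics and fixed data designs. With isotropic noise, it shows that whenever training at $\gamma_e$ is stable, a lower discount is strictly better, and that the best discount increases with the amount of data. For random dynamics, we find two sharp thresholds separating convergence, persistent oscillation and divergence, and we obtain the best discount in closed form. If the design is also isotropic, planning with that discount is asymptotically optimal among all offline algorithms. Finally, the best discount can be selected from the offline data alone.

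## 1 Introduction

An offline agent must learn from a fixed dataset. Each Bellman backup reuses the same samples, so estimation errors feed back into later targets. A common remedy is to train with a *guidance discount* $\gamma<\gamma_e$. Hu et al. (2022) documented large gains from this on D4RL. They found that the best $\gamma$ rises with the size of the dataset and with the strength of the policy constraint, and they asked for a better theoretical explanation.

Their bound shows why one is needed. Let $G=1/(1-\gamma)$ and $H=1/(1-\gamma_e)$. Up to logarithms, it bounds the suboptimality by $r_{\max}(aG^2+H-G)$, where $a$ is a statistical term. If the minimizer has $G<H$, the minimum exceeds $r_{\max}H/2$, and $r_{\max}H$ is trivial. So the effect has to be studied where data are scarce and such bounds say little. This leads to our question:

> *What is the actual return of offline Q-learning as a function of the guidance discount, and which discount maximizes it?*

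We answer it for linear systems with $d$ features, allowing the sample size $N$ to be of the same order as $d$.

1. We derive the return of fitted Q-iteration (FQI), including the maximum in its backup (Theorem 3.2).
2. With isotropic noise, lowering the discount strictly helps on every stable instance. The best discount is monotone in the data size and in the policy constraint (Theorem 3.3).
3. For random dynamics, we determine the phase diagram in Table 1 and the best discount (Theorem 3.4). With an isotropic design, no algorithm beats certainty equivalence at its best discount (Theorem 3.5).
4. An offline rule matches the discount chosen with access to the true returns (Theorem 3.6).

| Guidance discount | Q-weights | Normalized return |
|---|---|---|
| $\gamma<\gamma_1$ | converge | explicit and positive |
| $\gamma_1<\gamma<\gamma_2$ | stay bounded but keep moving | the same formula |
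| $\gamma>\gamma_2$ | grow exponentially | that of a random policy |

*Table 1: The phases of FQI under random dynamics.*

Some restriction on the environment is unavoidable. If all reward arrives at one fixed time step, every positive discount gives a model-based planner the same policy.

### 1.1 Related Works

**Role of Discount Factor.** Petrik and Scherrer (2008), Jiang et al. (2015) and Hu et al. (2022) prove upper bounds that trade bias against estimation error. Zurek and Chen (2025) calibrate the horizon to obtain optimal tabular rates. Amit et al. (2020) relate a lower discount to a regularized TD loss. Rathnam et al. (2023) identify it with planning in a Dirichlet posterior mean, and Gabaix and Laibson (2017) derive discounting from Bayesian shrinkage of noisy forecasts. Theorem 3.5 builds on this shrinkage view and adds a matching bound for all algorithms. Theorem 3.3 is a control analogue of the ridge theorem of Hoerl and Kennard (1970).

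**Instability in Offline RL.** Divergence with function approximation is classical (Baird, 1995). Wang et al. (2021) and Perdomo et al. (2023) study error amplification in linear policy evaluation. Xi and Xie (2026) construct a Bellman-complete instance on which sampling noise makes FQI cycle. We show that non-convergence is typical on an explicit interval of discounts.

**High-Dimensional Analysis.** Exact asymptotics have been derived for policy evaluation (Bordelon et al., 2023; Brellmann et al., 2024). To our knowledge, none were available for the return of the policy that FQI learns. We use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011). Our middle phase parallels the transition to chaos in random neural networks (Sompolinsky et al., 1988; Poole et al., 2016). For linear backups, our resolvent expressions agree with those of Ahmadian et al. (2015) for partly random linear networks.

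## 2 Preliminaries

For a positive semidefinite matrix $M$, write $\langle x,y\rangle_M=x^\top My$. Let $\|\cdot\|_M$ and $\cos_M$ be the associated seminorm and cosine, with $\cos_M=0$ if either seminorm vanishes.

**Definition 2.1 (Linear system with candidate actions).** A state is a list of $A\ge2$ feature vectors in $\mathbb R^d$, one for each action. Choosing the action with feature $\phi$ gives reward $\theta^\top\phi$ and the next state
$$\phi'_j=B\phi+\xi+u_j,\qquad j=1,\dots,A.$$
Here $\xi\sim\mathcal N(0,\Xi)$ and $u_j\sim\mathcal N(0,U)$ are independent. The initial state is generated from $\phi=0$.

An example is a linear control system whose features are the state and the control, where the agent picks among $A$ controls drawn from a linear-Gaussian behavior policy. BCQ and EMaQ restrict actions by sampling candidates in this way (Fujimoto et al., 2019; Ghasemipour et al., 2021). Affine Q-functions are closed under the Bellman operator, so there is no approximation error.

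Let
$$R(z)=(I-zB^\top)^{-1},\qquad w^\gamma=R(\gamma)\theta,\qquad w^*=w^{\gamma_e}.$$
As in D4RL, the *score* of a policy is its $\gamma_e$-discounted return, rescaled so that the uniform policy scores $0$ and the optimal policy scores $1$.

**Lemma 2.2.** The policy that is greedy for $\phi\mapsto w^\top\phi$ has $\operatorname{Score}(w)=\cos_U(w,w^*)$.

*Proof.* See Appendix A.

### 2.1 Fitted Q-Iteration

The dataset contains fixed features $\phi_1,\dots,\phi_N$, their rewards $r_i$, and independent next states $\phi'_{ij}=B\phi_i+\xi_i+u_{ij}$. Let $X$ be the matrix of centered features, and set $\Gamma=(X^\top X)^{-1}$ and $L=\Gamma X^\top$.

A *backup* is a coordinatewise nondecreasing function $\Psi:\mathbb R^A\to\mathbb R$ with $\Psi(tq+a\mathbf 1)=t\Psi(q)+a$ for $t\ge0$ and $a\in\mathbb R$. Our main example is
$$\Psi_\lambda=(1-\lambda)\operatorname{mean}+\lambda\max,\qquad\lambda\in[0,1].$$
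Standard FQI has $\lambda=1$. A smaller $\lambda$ keeps the target policy closer to the uniform one. At $\lambda=0$, the weights are those of certainty-equivalent planning in the least-squares model.

> **Algorithm 1 (FQI).** Start from $Q_0=0$. To obtain $Q_{k+1}$, regress the targets $r_i+\gamma\Psi\big(Q_k(\phi'_{i1}),\dots,Q_k(\phi'_{iA})\big)$ on $(\phi_i,1)$ by least squares. Return the greedy policy of the last iterate.

Let $w_k$ be the slope of $Q_k$. Let $g_i(w)$ be $w^\top\xi_i+\Psi(w^\top u_{i1},\dots,w^\top u_{iA})$ minus its mean for fixed $w$. Since $L\mathbf 1=0$ and $LX=I$,
$$w_{k+1}=\theta+\gamma B^\top w_k+\gamma\,\eta(w_k),\qquad\eta(w)=Lg(w).\tag{1}$$

The backup enters our results through two numbers. For $Z\sim\mathcal N(0,I_A)$, define
$$v=\operatorname{Var}\Psi(Z),\quad\ell=\mathbb E\|\nabla\Psi(Z)\|^2,\qquad W=\Xi+vU,\quad W'=\Xi+\ell U.$$
By Lemma B.1, $1/A\le v\le\ell\le1$, and $v<\ell$ unless $\Psi$ is linear.

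**Assumption 2.3.** We have $0<\gamma_e<1$, $0\le\gamma\le\gamma_e$, $\|\theta\|=1$ and $\|B\|\le1$. For a constant $c\ge2$,
$$c^{-1}I\preceq\Xi+U\preceq cI,\qquad\|\Gamma\|\le c/d.$$

The last condition holds if $N>d$ and the empirical feature covariance is bounded below. The features need not be random. Throughout, $C$ and $O(\cdot)$ hide constants depending only on $c$, $A$, $\gamma_e$ and the margin $\mu$ below.

## 3 Theoretical Analysis

We first derive the return and its consequences for a fixed system. We then solve the case of random dynamics, and finally turn to offline selection.

### 3.1 Regularization Effect

The difficulty in (1) is that $w_k$ depends on the noise that defines $\eta$. Uniform convergence over $\mathbb R^d$ cannot remove this dependence, because its error is of constant order when $N\asymp d$. However, FQI examines the noise in only a few directions.

A *query* at $w$ reveals all the numbers $w^\top\xi_i$ and $w^\top u_{ij}$, so each iteration makes one query. Let $\kappa(w,w')=\mathbb E[g_1(w)g_1(w')]$, computed for fixed $w,w'$.

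**Lemma 3.1.** Consider $K$ adaptive queries, and suppose $\varepsilon=\sqrt{K\log N/d}\le1/2$. Fix at most $N^4$ matrices $Q\in\mathbb R^{N\times N}$ of rank at most $d$ and vectors $y\in\mathbb R^N$. With probability at least $1-C/N$, for each of them and all $w,w'$ in the span of the queries,
$$|g(w)^\top Qg(w')-\kappa(w,w')\operatorname{tr}Q|\le C\varepsilon d\,\|Q\|\|w\|\|w'\|,$$
$$|y^\top g(w)|\le C\varepsilon\sqrt d\,\|y\|\|w\|.$$

*Proof.* See Appendix B.2.

In particular, for fixed $M\in\mathbb R^{d\times d}$ and $y\in\mathbb R^d$,
$$\begin{aligned}\eta(w)^\top M\eta(w')&=\kappa(w,w')\operatorname{tr}(M\Gamma)+O(\varepsilon\|M\|\|w\|\|w'\|),\\ y^\top\eta(w)&=O(\varepsilon\|y\|\|w\|).\end{aligned}\tag{2}$$

The following quantities measure how much the dynamics amplify regression noise:
$$h_M(z)=|z|^2\operatorname{tr}\big(R(z)^*MR(z)\,\Gamma\big),\qquad\chi(\gamma)=\max_{z\in\mathbb C,\,|z|=\gamma}h_{W'}(z).$$
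We call $\gamma$ *stable* if $\chi(\gamma)<1$. The function $\chi$ is nondecreasing by the maximum principle, and $h_W(\gamma)\le\chi(\gamma)$. Define
$$F(\gamma)=\cos_U(w^\gamma,w^*)\left(1+\frac{h_U(\gamma)}{1-h_W(\gamma)}\cdot\frac{\|w^\gamma\|_W^2}{\|w^\gamma\|_U^2}\right)^{-1/2}.$$

**Theorem 3.2 (The return of FQI).** Suppose Assumption 2.3 holds, and fix $\mu\in(0,1)$. There are constants $\varepsilon_0>0$ and $\beta<1$ such that, if $\varepsilon=\sqrt{K\log N/d}\le\varepsilon_0$, then with probability at least $1-C/N$ the following hold for all $k<K$.

(i) If $\chi(\gamma)\le1-\mu$ and $\|w^\gamma\|_U,\|w^*\|_U\ge1/c$, then
$$|\operatorname{Score}(w_k)-F(\gamma)|+\|w_{k+1}-w_k\|\le C(\beta^k+\sqrt\varepsilon).$$

(ii) If $h_W(\gamma)\ge1+\mu$, then $\|w_{k+1}-w_k\|\ge(1+\|w_k\|)/C$.

*Proof.* See Appendix B.3.

The first factor of $F$ is the score that discount $\gamma$ would attain with infinite data. The second is the cost of sampling. Its denominator $1-h_W$ comes from feedback: errors enlarge the weights, and larger weights make the targets noisier.

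We call the noise *isotropic* if $U=I$ and $\Xi=\sigma^2I$. The norm conditions in (i) then hold automatically, and
$$\boxed{F(\gamma)=\cos(w^\gamma,w^*)\sqrt{1-h(\gamma)},\qquad h(\gamma)=(\sigma^2+v)\,\gamma^2\operatorname{tr}\big(R(\gamma)\Gamma R(\gamma)^\top\big).}\tag{3}$$

**Theorem 3.3 (A lower discount is strictly better).** Suppose Assumption 2.3 holds and the noise is isotropic.

(i) If $\gamma_e$ is stable, then $\gamma=\gamma_e\big(1-h(\gamma_e)/(2H^2)\big)$ satisfies
$$F(\gamma)\ge\sqrt{F(\gamma_e)^2+\frac{h(\gamma_e)^2}{4H^2}}.$$

(ii) Let $\gamma^*$ be any maximizer of $F$ on $\{\gamma\le\gamma_e:\chi(\gamma)\le1\}$. Then $\gamma^*$ does not decrease when $X^\top X$ is multiplied by a factor larger than one. For the backups $\Psi_\lambda$, it also does not decrease when $\lambda$ is reduced.

*Proof.* See Appendix B.4.

No prior on $B$ or $\theta$ is involved. We have $h(\gamma_e)\ge\gamma_e^2\operatorname{tr}(\Gamma)/(4A)$. So when $N\asymp d$ and the feature covariance is bounded, the gain in (i) stays bounded away from zero while the error in Theorem 3.2 vanishes.

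### 3.2 Phase Transitions and Optimality

Theorem 3.2 leaves open the range between its two conditions. We close this gap for *random dynamics*, which replace the condition $\|B\|\le1$ by the following setting:

- The entries of $B$ are i.i.d. $\mathcal N(0,b^2/d)$ with $0<b\le1$, independently of the noise.
- The noise is isotropic.
- As $d\to\infty$, we have $\log N=o(d)$ and $\operatorname{tr}\Gamma\to\psi>0$.

For standard Gaussian features, $\psi=\lim d/(N-d)$. The spectral radius of $\gamma_eB$ is below one with probability tending to one, and otherwise we set the score to zero. Define
$$\gamma_1=\big(b^2+\psi(\sigma^2+\ell)\big)^{-1/2},\qquad\gamma_2=\big(b^2+\psi(\sigma^2+v)\big)^{-1/2}.$$

**Theorem 3.4 (Phase diagram).** Under random dynamics, for each fixed $k\ge1$, the quantities $\|w_k\|^2$, $\|w_{k+1}-w_k\|^2$ and $\operatorname{Score}(w_k)$ converge in probability to constants $q_k$, $D_k$ and $S_k$. We have $q_k=\sum_{j<k}(\gamma/\gamma_2)^{2j}$, and:

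(i) If $\gamma<\gamma_1$, then $D_k\le(\gamma/\gamma_1)^{2k}$.

(ii) If $\gamma_1<\gamma<\gamma_2$, then $q_k$ is bounded and $\liminf_kD_k>0$.

(iii) If $\gamma\ge\gamma_2$, then $q_k\to\infty$ and $S_k\to0$.

For every $\gamma<\gamma_2$,
$$\lim_kS_k=\frac{\sqrt{(1-\gamma_e^2b^2)(1-\gamma^2/\gamma_2^2)}}{1-\gamma\gamma_eb^2}.$$
The unique best discount and its score are
$$\boxed{\gamma^*=\alpha\gamma_e,\qquad S^*=\sqrt{\frac{1-\gamma_e^2b^2}{1-\alpha\gamma_e^2b^2}},\qquad\text{where }\alpha=\frac{b^2}{b^2+\psi(\sigma^2+v)}.}\tag{4}$$

*Proof.* See Appendix B.5.

Thus the evaluation discount should be multiplied by the fraction of a fitted backup's variance that is signal. With ample data, the correction has order $d/N$. The two thresholds differ exactly when the backup is nonlinear.

One might hope to improve on (4) with penalties, ensembles, or policies that keep learning after deployment. When all directions are equally covered, this is impossible.

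**Theorem 3.5 (Optimality among all algorithms).** Under random dynamics, suppose $\sum_i\phi_i=0$ and $\Gamma=(\psi/d)I$. Let $S^*$ be given by (4) with $v=1/A$. Every algorithm satisfies
$$\limsup_{d\to\infty}\mathbb E[\operatorname{Score}]\le S^*,$$
even if it knows $\theta$, $b$ and $\sigma$ and returns a randomized history-dependent policy. Algorithm 1 with $\Psi_0$ and discount $\gamma^*$ attains $S^*$ in the limit of Theorem 3.4.

*Proof.* See Appendix B.6.

When $\gamma_e\ge\gamma_2$, the same planner scores zero at the evaluation discount. Changing one scalar then takes it from the level of a random policy to the best attainable level.

### 3.3 Selecting the Discount Offline

We return to a fixed system. The formula $F$ involves the unknown $B$, but scores can be compared without knowing it.

> **Algorithm 2 (Discount selection).** The inputs are a grid $\mathcal G\subset[0,\gamma_e]$ and integers $1\le k\le n$.
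> 1. For each $\gamma\in\mathcal G$, run $k$ steps of Algorithm 1 on all the data to get $w(\gamma)$, and on the first half to get $w^{(1)}(\gamma)$.
> 2. Run $n$ steps with discount $\gamma_e$ on the second half to get $w^{(2)}$.
> 3. Return $w(\hat\gamma)$, where $\hat\gamma$ maximizes $\langle w^{(1)}(\gamma),w^{(2)}\rangle_U/\|w(\gamma)\|_U$.

**Theorem 3.6.** Suppose Assumption 2.3 holds for the dataset and for each half, $U\succeq I/c$ is known, $N\le d^c$ and $|\mathcal G|\le\sqrt d$. There are constants $c_1,c_2>0$ such that, for $n=\lceil c_1\log d\rceil$, with probability at least $1-C/N$,
$$\operatorname{Score}(w(\hat\gamma))\ge\max_{\gamma\in\mathcal G}\operatorname{Score}(w(\gamma))-Cd^{-c_2}.$$

*Proof.* See Appendix B.7.

Both sides refer to policies trained on the full dataset. No stability is assumed, so the rule works even if the run at $\gamma_e$ diverges.

## 4 Relation to Empirical Results

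We report no new experiments. Table 2 evaluates Theorem 3.4 to show the size of the effect.

| Noise level $\psi(\sigma^2+v)$ | Score at $\gamma_e$ | $\gamma^*$ | Score at $\gamma^*$ |
|---|---|---|---|
| 0.02 | 0.85 | 0.970 | 0.88 |
| 0.06 | 0.38 | 0.931 | 0.74 |
| 0.08 | 0 (divergence) | 0.913 | 0.70 |

*Table 2: Limiting scores for $\gamma_e=0.99$ and $b^2=0.95$. The choice $\gamma=0$ scores $0.26$.*

Hu et al. (2022) observe that the best discount grows with the data size and with the strength of behavior cloning. Theorem 3.3(ii) proves counterparts of both trends. They also observe returns that collapse at $0.99$ and recover at $0.95$, which resembles the last row. In their experiments, however, the collapse is triggered by adding low-quality trajectories. Our well-specified model does not capture that trigger, since extra samples can only decrease $\Gamma$.

## 5 Conclusion

In high-dimensional linear systems, the regularization effect of the discount factor can be computed exactly. With isotropic noise, a lower discount strictly helps on every stable instance. With random dynamics and even coverage, no other offline method does better.

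Our analysis assumes Gaussian transition noise, noiseless linear rewards and independently sampled transitions. It covers up to order $d/\log N$ iterations in Theorem 3.2, and it takes $d\to\infty$ before $k\to\infty$ in Theorem 3.4. Three questions remain: (i) Does the formula extend to trajectory data and non-Gaussian noise? (ii) What happens between the two conditions of Theorem 3.2 for a general $B$? (iii) How does misspecification move the thresholds?

## Appendix A. Model Details and Proof of Lemma 2.2

Let $m_A=\mathbb E\max_jZ_j$. Under any policy, let $\phi^{(t)}$ be the feature chosen at time $t$, and let $u^{(t)}$ be its candidate noise. Then $\mathbb E\phi^{(t)}=\sum_{l\le t}B^{t-l}\,\mathbb Eu^{(l)}$, so the return is
$$\sum_t\gamma_e^t\,\theta^\top\mathbb E\phi^{(t)}=\sum_t\gamma_e^t\,\mathbb E\big[w^{*\top}u^{(t)}\big].\tag{5}$$
This is zero for the uniform policy and at most $Hm_A\|w^*\|_U$ for every policy.

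The greedy policy for $w$ maximizes $w^\top u_j$. Gaussian regression of $u_j$ on $w^\top u_j$ gives $\mathbb Eu^{(t)}=m_AUw/\|w\|_U$. Its return is therefore $Hm_A\langle w,w^*\rangle_U/\|w\|_U$, which attains the upper bound at $w=w^*$. If $\|w\|_U=0$, we break ties uniformly and the return is zero. ∎

## Appendix B. Additional Lemmas and Missing Proofs

### B.1 Technical Lemmas

We use three known facts.

**Gaussian conditioning.** Let $Z$ have i.i.d. standard Gaussian entries. Let $e_1,e_2,\dots$ be orthonormal, each determined by the earlier products $Ze_l$ and by randomness independent of $Z$. Then the products are i.i.d. standard Gaussian vectors, independent of that randomness. Given all of these, $Z$ acts on the orthogonal complement as an independent copy. This follows by induction from rotation invariance, and it holds jointly for several independent matrices.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $x$ has independent centered coordinates with bounded sub-Gaussian norms, then for $p\ge1$,
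$$\|x^\top Qx-\mathbb E\,x^\top Qx\|_{L^p}\le C\big(\sqrt p\,\|Q\|_F+p\|Q\|\big).\tag{6}$$

**Powers of a Gaussian matrix** (Bai and Yin, 1986). If $G\in\mathbb R^{d\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and $j$ is fixed, then $\|G^j\|\le j+1+o(1)$ in probability.

**Lemma B.1.** There are $a_m\ge0$ with $\sum_{m\ge1}a_m=v$ and $\sum_{m\ge1}ma_m=\ell$ such that the following holds. Put $s=\|w\|_U$, $s'=\|w'\|_U$ and $\rho=\cos_U(w,w')$, and let $\Lambda(\rho)=\sum_ma_m(1+\rho+\dots+\rho^{m-1})$. Then
$$\kappa(w,w')=\langle w,w'\rangle_\Xi+ss'\sum_ma_m\rho^m,$$
$$\mathbb E\big(g_1(w)-g_1(w')\big)^2=\|w-w'\|_\Xi^2+v(s-s')^2+2ss'(1-\rho)\Lambda(\rho)\le\|w-w'\|_{W'}^2.\tag{7}$$
In particular, $\kappa(w,w)=\|w\|_W^2$. Moreover $1/A\le v\le\ell\le1$, with $v=\ell$ only for linear $\Psi$. For $\Psi_\lambda$, both $v$ and $\ell$ increase strictly with $\lambda$.

*Proof.* Let $a_m$ be the squared norm of the degree-$m$ Hermite component of $\Psi$. The standard Hermite identities give the two sums, and they give covariance $\sum a_m\rho^m$ for $\rho$-correlated Gaussian inputs. Homogeneity then yields the formula for $\kappa$ and the equality in (7). The inequality uses $v\le\ell$, $\Lambda\le\ell$ and $\|w-w'\|_U^2=(s-s')^2+2ss'(1-\rho)$.

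Equality $v=\ell$ forces $a_m=0$ for all $m\ge2$. The gradient of $\Psi$ is a probability vector almost everywhere, so $\ell\le1$. Finally, $\Psi(Z)=\bar Z+\Psi(Z-\bar Z\mathbf 1)$ is a sum of independent terms, so $v\ge1/A$. For $\Psi_\lambda$, the same decomposition gives $v=1/A+\lambda^2\operatorname{Var}(\max_jZ_j-\bar Z)$ and $\ell=1/A+\lambda^2(1-1/A)$. ∎

### B.2 Proof of Lemma 3.1

Write the noise using independent standard Gaussian $N\times d$ matrices $Z_0,\dots,Z_A$. A query at $w$ reveals $Z_0\Xi^{1/2}w$ and $Z_jU^{1/2}w$ for $j\ge1$.

Apply Gram–Schmidt to the vectors $\Xi^{1/2}w$ and $U^{1/2}w$ in order of appearance, and pad the result to $e_1,\dots,e_{2K}$. By Gaussian conditioning, the matrices $G_j=Z_j[e_1,\dots,e_{2K}]$ are independent and standard Gaussian.

For $x=(x_0,x_1)\in\mathbb R^{2K}\times\mathbb R^{2K}$, define
$$f_i(x)=(G_0x_0)_i+\Psi\big((G_1x_1)_i,\dots,(G_Ax_1)_i\big)-\|x_1\|\,\mathbb E\Psi(Z).$$
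For $w$ in the span of the queries, $g(w)=f(x)$, where $x$ lists the coordinates of $\Xi^{1/2}w$ and $U^{1/2}w$. We have $\|x\|^2\le c\|w\|^2$. By Lemma B.1, the covariance function of $f_i$ at these coordinates equals $\kappa$. By homogeneity, it suffices to prove both bounds for $f$, uniformly on the unit ball of $\mathbb R^{4K}$.

Fix $x,x'$ in that ball. The pairs $(f_i,f_i')=(f_i(x),f_i(x'))$ are i.i.d., centered and sub-Gaussian. The centered diagonal part of $f^\top Qf'$ satisfies the bound (6) by Bernstein's inequality. For a uniformly random subset $J\subset[N]$,
$$\sum_{i\ne j}Q_{ij}f_if_j'=4\,\mathbb E_J\sum_{i\in J,\,j\notin J}Q_{ij}f_if_j'.$$
For fixed $J$, the inner sum is a centered quadratic form in independent variables. By Jensen's inequality, the off-diagonal part satisfies (6) too. Also, $\|y^\top f\|_{L^p}\le C\sqrt p\,\|y\|$.

Take $p=CK\log N=C\varepsilon^2d$, and use $\|Q\|_F\le\sqrt d\,\|Q\|$. Markov's inequality and a union bound give the claims for all pairs in an $N^{-2}$-net of the ball, which has at most $(3N^2)^{4K}$ points.

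Except with probability $(A+1)e^{-N/2}$, we have $\|G_j\|\le3\sqrt N$ for every $j$. Then $f$ is $C\sqrt N$-Lipschitz. The covariance function is $C$-Lipschitz. Passing from the net to the ball therefore costs only $C\|Q\|/N$ and $C\|y\|/N$. ∎

### B.3 Proof of Theorem 3.2

We work on the event of Lemma 3.1, for the queries $w_0,\dots,w_{K-1}$ and the $O(K)$ fixed matrices and vectors used below. Put $\delta_k=w_{k+1}-w_k$ and $R=R(\gamma)$. The norms $\|\cdot\|$, $\|\cdot\|_W$ and $\|\cdot\|_{W'}$ are equivalent, and $1/2\le\|w^\gamma\|\le H$.

**1. An identity for each iterate.** Rearranging (1) gives
$$w_k+R\delta_k=w^\gamma+\gamma R\,\eta(w_k).$$
By (2), for $M\in\{U,W\}$,
$$\|w_k+R\delta_k\|_M^2=\|w^\gamma\|_M^2+h_M(\gamma)\|w_k\|_W^2+O\big(\varepsilon(1+\|w_k\|^2)\big),\tag{8}$$
$$\langle w_k+R\delta_k,w^*\rangle_U=\langle w^\gamma,w^*\rangle_U+O(\varepsilon\|w_k\|).\tag{9}$$

Suppose $h_W(\gamma)\ge1+\mu$ and $\varepsilon_0$ is small. Then (8) gives
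$$\|w_k\|_W+\|R\delta_k\|_W\ge\sqrt{1/C+(1+\mu/2)\|w_k\|_W^2},$$
which proves (ii).

From now on, assume $\chi(\gamma)\le1-\mu$. Then (8) gives $\|w_k\|_W\le\|R\delta_k\|_W+C+\sqrt{1-\mu/2}\,\|w_k\|_W$. Hence, for a constant $C_0$,
$$\|w_k\|\le C_0(1+\|\delta_k\|).\tag{10}$$

**2. Bounding the increments.** Since $\operatorname{tr}\Gamma\le c$, the function $h_{W'}$ is $C$-Lipschitz on $|z|\le\sqrt{\gamma_e}$. We can thus choose a constant $\beta\in[\sqrt{\gamma_e},1)$ such that $\gamma'=\gamma/\beta$ satisfies $\chi(\gamma')\le1-\mu/2$.

Fix $n<K$ and suppose $\|w_j\|\le D$ for all $j\le n$. Define
$$\tilde\delta_k=\beta^{-k}\delta_k,\qquad\tilde e_j=\beta^{-j}\big(\eta(w_{j+1})-\eta(w_j)\big),\qquad T^2=\sum_{k\le n}\|\tilde\delta_k\|_{W'}^2.$$
Differencing (1) and using $\delta_0=\theta$ gives, for $k\le n$,
$$\tilde\delta_k=(\gamma'B^\top)^k\theta+\nu_k,\qquad\nu_k=\gamma'\sum_{j<\min(k,n)}(\gamma'B^\top)^{k-1-j}\tilde e_j.$$
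Define $\nu_k$ by this formula for all $k\ge0$. For complex $t$ with $|t|=1$,
$$\sum_k\nu_kt^k=\gamma't\,R(\gamma't)\sum_{j<n}\tilde e_jt^j.$$
Write $\oint$ for the average over the unit circle. Parseval's identity gives
$$\sum_k\|\nu_k\|_{W'}^2=\sum_{j,l<n}\tilde e_l^\top M_{j-l}\tilde e_j,\qquad M_m=\oint t^m\gamma'^2R(\gamma't)^*W'R(\gamma't).$$
The matrices $M_m$ are real, deterministic and bounded.

Apply (2) to each term. The errors sum to $O(\varepsilon D^2\beta^{-2n})$. To express the main terms, let $\tilde g$ be an independent copy of the function $g_1$, and put $Y_j=\beta^{-j}(\tilde g(w_{j+1})-\tilde g(w_j))$. They sum to
$$\oint h_{W'}(\gamma't)\;\mathbb E_{\tilde g}\Big|\sum_{j<n}Y_jt^j\Big|^2\le(1-\mu/2)\sum_{j<n}\mathbb E_{\tilde g}Y_j^2\le(1-\mu/2)T^2,$$
where the last step is (7). The triangle inequality now yields
$$T\le C+\sqrt{1-\mu/2}\;T+C\sqrt\varepsilon\,D\beta^{-n}.$$
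Therefore, for a constant $C_1$,
$$\|\delta_n\|\le C_1(\beta^n+\sqrt\varepsilon\,D).\tag{11}$$

**3. Closing the induction.** Let $D_0=C_0(C_1+2)$ and $D=D_0+C_1+1$. Choose $\varepsilon_0$ so that $C_1D\sqrt{\varepsilon_0}\le1$. We claim that $\|w_n\|\le D_0$ and $\|\delta_n\|\le C_1+1$ for all $n<K$.

If the claim holds before $n$, then $\|w_j\|\le D$ for all $j\le n$. This is also true for $n=0$. Then (11) bounds $\delta_n$ and (10) bounds $w_n$, proving the claim.

Hence $\|\delta_k\|=O(\Delta)$, where $\Delta=\beta^k+\sqrt\varepsilon$. Use (8) first with $M=W$ and then with $M=U$ to get
$$\|w_k\|_U^2=\|w^\gamma\|_U^2+\frac{h_U(\gamma)\|w^\gamma\|_W^2}{1-h_W(\gamma)}+O(\Delta).$$
Together with (9) and Lemma 2.2, this proves (i) when $\Delta$ is below a small constant. Otherwise the score bound is trivial. ∎

### B.4 Proof of Theorem 3.3

We first show that $h(\gamma)/\gamma$ is nondecreasing. Put $R=R(\gamma)$. For $y=Rx$,
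$$2x^\top Rx-\|x\|^2=\|y\|^2-\|\gamma B^\top y\|^2\ge0.$$
So $2\operatorname{tr}(RP)\ge\operatorname{tr}P$ for every positive semidefinite $P$. The derivative of $\gamma R(\gamma)$ is $R^2$. Taking $P=\gamma^2R\Gamma R^\top$, we obtain
$$h'(\gamma)=\frac{2(\sigma^2+v)}{\gamma}\operatorname{tr}(RP)\ge\frac{h(\gamma)}\gamma>0.$$

**(i)** Let $x=h(\gamma_e)\in(0,1)$, $\Delta=x/(2H^2)$ and $\gamma=\gamma_e(1-\Delta)$. Then $h(\gamma)\le(1-\Delta)x$.

Also $w^*-w^\gamma=(\gamma_e-\gamma)R(\gamma)B^\top w^*$, so $\|w^*-w^\gamma\|\le H\Delta\|w^*\|$. The angle between $w^\gamma$ and $w^*$ is therefore acute, with sine at most $H\Delta$. Thus $F(\gamma)>0$, and by (3),
$$F(\gamma)^2\ge(1-H^2\Delta^2)(1-x+x\Delta)\ge1-x+x\Delta-H^2\Delta^2=F(\gamma_e)^2+\frac{x^2}{4H^2}.$$

**(ii)** Either change replaces $h$ by $th$ for some $t<1$. It leaves the cosine unchanged and can only enlarge the feasible interval. Let $F$ and $\tilde F$ be the old and new functions, with maximizers $\gamma$ and $\tilde\gamma$. Both maxima are positive, because $\theta^\top w^*\ge1/2$ gives $F(0)=\tilde F(0)>0$.

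Suppose $\tilde\gamma<\gamma$. Then both points are feasible in both problems, and $F$ and $\tilde F$ are positive at both. Optimality gives $F(\gamma)/\tilde F(\gamma)\ge F(\tilde\gamma)/\tilde F(\tilde\gamma)$. But $F/\tilde F=\sqrt{(1-h)/(1-th)}$ is strictly decreasing in $\gamma$, a contradiction. ∎

### B.5 Proof of Theorem 3.4

**1. Recursions.** Let $y_0=0$ and $y_{n+1}=\theta+\gamma_eB^\top y_n$. Choose $j_0$ with $(j_0+2)\gamma_e^{j_0}\le1/2$. By the Bai–Yin bound, with probability tending to one, $\|B\|\le3$ and $\|(\gamma_eB)^{j_0}\|\le1/2$. On this event,
$$\|w^*-y_n\|\le C\,2^{-n/j_0}\quad\text{for all }n.\tag{12}$$

Treat $B^\top$ as one more Gaussian matrix, queried at finitely many of the $w_k$ and $y_n$. Its products with the orthonormalized queries are i.i.d. $\mathcal N(0,b^2I/d)$. They are independent of the matrices $G_j$ in Appendix B.2, so they can serve as the fixed vectors $y$ in (2). For bounded $w,w'$ in the span of the queries, we get, in probability,
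$$\langle B^\top w,B^\top w'\rangle=b^2\langle w,w'\rangle+o(1),\qquad\langle\eta(w),\eta(w')\rangle=\psi\,\kappa(w,w')+o(1).$$
Moreover, the three vectors $\theta$, $B^\top w$ and $\eta(w')$ have pairwise inner products $o(1)$. Hence
$$\begin{aligned}\langle w_{k+1},w_{l+1}\rangle&=1+\gamma^2\big(b^2\langle w_k,w_l\rangle+\psi\,\kappa(w_k,w_l)\big)+o(1),\\ \langle w_{k+1},y_{n+1}\rangle&=1+\gamma\gamma_eb^2\langle w_k,y_n\rangle+o(1),\\ \|y_{n+1}\|^2&=1+\gamma_e^2b^2\|y_n\|^2+o(1).\end{aligned}$$
By induction and Lemma B.1, all these quantities converge to nonnegative constants.

Put $x=(\gamma/\gamma_2)^2$. The first line gives $q_k=\sum_{j<k}x^j$. Letting $n\to\infty$ with (12) gives
$$S_k=\sqrt{\frac{1-\gamma_e^2b^2}{q_k}}\;\sum_{j<k}(\gamma\gamma_eb^2)^j.$$
This proves (iii) and the formula for $\lim_kS_k$.

**2. Increments.** Put $x'=(\gamma/\gamma_1)^2$ and $p_k=(\sqrt{q_{k+1}}-\sqrt{q_k})^2\le D_k$. Let $\rho_k\in[0,1]$ be the limiting cosine between $w_k$ and $w_{k+1}$. We have $D_0=1$, and (7) gives
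$$D_{k+1}=x\,p_k+\gamma^2\big(b^2+\psi\sigma^2+\psi\Lambda(\rho_k)\big)(D_k-p_k).$$
On $[0,1]$ we have $v\le\Lambda\le\ell$. Thus $xD_k\le D_{k+1}\le x'D_k$, which proves (i).

Now let $x<1<x'$. Then $D_k\ge x^k$ and $p_k\le(q_{k+1}-q_k)^2=x^{2k}$, so $p_k/D_k\to0$. Also $1-\rho_k\le D_k/2$ for $k\ge1$, and $\Lambda(\rho)\to\ell$ as $\rho\to1$.

It follows that there are $a>1$ and $\tau>0$ such that $D_{k+1}\ge aD_k$ whenever $k$ is large and $D_k\le\tau$. So $D_k$ eventually exceeds $\tau$. Since $D_{k+1}\ge xD_k$, it never falls below $x\tau$ afterwards. This proves (ii).

**3. The optimum.** Let $s=\gamma_2^{-2}$ and $m=\gamma_eb^2$. Then
$$(1-\gamma m)^2-(1-m^2/s)(1-\gamma^2s)=s(\gamma-m/s)^2.$$
Thus $(1-\gamma^2s)/(1-\gamma m)^2\le1/(1-m^2/s)$, with equality only at $\gamma=m/s=\alpha\gamma_e$. This point lies below $\gamma_2$, because $m^2/s=\alpha\gamma_e^2b^2<1$. This gives (4). ∎

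### B.6 Proof of Theorem 3.5

Attainment follows from Theorem 3.4, since $\Psi_0$ has $v=1/A$. We prove the upper bound. Below, $t$, $j$ and $n$ are fixed as $d\to\infty$, and constants may depend on them. The operator norms of all the Gaussian matrices involved have moments bounded uniformly in $d$.

**1. The posterior.** The average of $\phi'_{i1},\dots,\phi'_{iA}$ equals $B\phi_i$ plus $\mathcal N(0,(\sigma^2+1/A)I)$ noise. The deviations from this average are independent of that noise and of $B$. So the least-squares estimate $\hat B$ is sufficient, and $\hat B-B$ has i.i.d. Gaussian entries of variance $\psi(\sigma^2+1/A)/d$.

Therefore $B=\alpha\hat B+E$, where $E$ is independent of the data and has i.i.d. $\mathcal N(0,(1-\alpha)b^2/d)$ entries. With $\Psi_0$ and discount $\gamma^*$, the $n$-th iterate of Algorithm 1 is
$$\bar w_n=\sum_{j<n}(\gamma_e\alpha\hat B^\top)^j\theta.$$

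**2. Deployment reveals little.** Fix a policy and a time $t$. Let $\mathcal F_t$ be generated by the data, the policy's random seed, the common noise up to time $t$, the candidate noise before time $t$, and $E\phi^{(0)},\dots,E\phi^{(t-1)}$. Let $\Pi$ project onto the span of $\phi^{(0)},\dots,\phi^{(t-1)}$. By Gaussian conditioning, we may write
$$B^\top=M+(I-\Pi)E'^\top,\qquad M=\alpha\hat B^\top+\Pi E^\top,$$
where $M$ is $\mathcal F_t$-measurable and $E'$ is a copy of $E$ independent of $\mathcal F_t$. We have
$$(B^\top)^j\theta-M^j\theta=\sum_{i<j}M^i(I-\Pi)E'^\top(B^\top)^{j-1-i}\theta.$$

The vectors $x=(B^\top)^l\theta$ with $l<j$ are adaptive queries of $E'^\top$. So for an $\mathcal F_t$-measurable $y$, we have $|y^\top E'^\top x|\le\|x\|\|y\|\,\zeta/\sqrt d$, where $\zeta^2$ is chi-squared with $j$ degrees of freedom. Pair the last display with the unit vector in the direction of its conditional mean, and apply Hölder's inequality. This gives
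$$\mathbb E\,\big\|\mathbb E[(B^\top)^j\theta\mid\mathcal F_t]-M^j\theta\big\|=O(d^{-1/2}).$$

Next,
$$M^j\theta-(\alpha\hat B^\top)^j\theta=\sum_{i<j}M^i\,\Pi E^\top(\alpha\hat B^\top)^{j-1-i}\theta.$$
For $x$ determined by the data, Gaussian conditioning gives $\mathbb E\|\Pi E^\top x\|^2\le(t/d)\,\mathbb E\|x\|^2$. So this difference also has expected norm $O(d^{-1/2})$. With $y_n$ as in Appendix B.5, we conclude that
$$\mathbb E\,\big\|\mathbb E[y_n\mid\mathcal F_t]-\bar w_n\big\|\to0.$$

**3. Bounding the score.** The action at time $t$ is determined by $\mathcal F_t$ and the fresh candidate noise, which is independent of $(\mathcal F_t,B)$. Hence
$$\mathbb E[y_n^\top u^{(t)}]\le m_A\,\mathbb E\big\|\mathbb E[y_n\mid\mathcal F_t]\big\|\le\frac{m_A}{\sqrt{1-\alpha\gamma_e^2b^2}}+o(1).\tag{13}$$
The last step uses the formula for $q_n$ at $\gamma^*$ and uniform integrability.

Let $\hat w=w^*/\|w^*\|$, with $\hat w=0$ when the score is set to zero. By (5),
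$$\mathbb E[\operatorname{Score}]=\frac1{Hm_A}\sum_t\gamma_e^t\,\mathbb E[\hat w^\top u^{(t)}].$$
Every $y$ determined by $B$ satisfies $|\mathbb E[y^\top u^{(t)}]|\le m_A\mathbb E\|y\|$. So replacing $\hat w$ by $\sqrt{1-\gamma_e^2b^2}\,y_n$ changes the right side by at most their expected distance. By (12) and uniform integrability, that distance vanishes as $d\to\infty$ and then $n\to\infty$. Now (13) and dominated convergence in $t$ give the bound $S^*$. ∎

### B.7 Proof of Theorem 3.6

We may assume that $d$ is large. Algorithm 2 makes at most $3n\sqrt d$ queries, so Lemma 3.1 applies with $\varepsilon=O(d^{-1/4}\log d)$. Let $L_1$ and $L_2$ be the regression matrices of the two halves, padded with zero columns.

For each $L'\in\{L,L_1,L_2\}$, the lemma with $Q=L'^\top L'$ gives $\|L'g(w)\|\le C\|w\|$. Every iterate therefore has norm at most $C^n$, which is $O(d^{1/20})$ if $c_1$ is small enough.

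Let $p(\gamma)=\sum_{j<k}(\gamma B^\top)^j\theta$ and $y_n=\sum_{j<n}(\gamma_eB^\top)^j\theta$. Unrolling (1) writes each of $w(\gamma)-p(\gamma)$, $w^{(1)}(\gamma)-p(\gamma)$ and $w^{(2)}-y_n$ as a geometrically weighted sum of terms $(B^\top)^jL'g(\cdot)$, evaluated at earlier iterates.

The halves are disjoint, so every matrix $L_1^\top B^jU(B^\top)^lL_2$ has zero diagonal. Lemma 3.1 thus gives, uniformly over the grid,
$$\begin{aligned}\langle w^{(1)}(\gamma),w^{(2)}\rangle_U&=\langle p(\gamma),y_n\rangle_U+O(\varepsilon d^{1/10}),\\ \langle w(\gamma),w^*\rangle_U&=\langle p(\gamma),w^*\rangle_U+O(\varepsilon d^{1/20}),\\ \langle w(\gamma),p(\gamma)\rangle&=\|p(\gamma)\|^2+O(\varepsilon d^{1/20}).\end{aligned}$$

Since $(I-\gamma B^\top)p(\gamma)=\theta-(\gamma B^\top)^k\theta$, we have $1/(2H)\le\|p(\gamma)\|\le H$. The third line then bounds $\|w(\gamma)\|_U$ from below. Also $\|y_n-w^*\|\le H\gamma_e^n$.

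So for some $c_2>0$, the criterion of Algorithm 2 equals $\|w^*\|_U\operatorname{Score}(w(\gamma))+O(d^{-c_2})$ at every grid point. As $\|w^*\|_U$ is bounded below, its maximizer satisfies the claim. ∎
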